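\documentclass[pre,twocolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{hyperref}

\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rb}{\rho_{\text{bulk}}}
\newcommand{\ro}{\rho_{\text{out}}}

\begin{document}
\title{An outlier in the Gaussian Unitary Ensemble from a local limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A large Hermitian matrix performing Brownian motion ($\beta=2$) from a rank-one initial condition has an isolated eigenvalue, which the bulk absorbs at a finite time. We give a short proof of the known equal-time correlation kernel of this model, and of the large-size limits of its one-body density: a Gaussian peak at fixed times before the absorption, and an Airy profile at the critical time. We express the density through a single signed function with an elementary Fourier transform. Both limits then follow from the inequality $1+u\leq\ee^u$ and dominated convergence, without contour deformation or Plancherel--Rotach asymptotics.
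\end{abstract}

\maketitle

\section{Introduction}
A strong enough rank-one perturbation pulls one eigenvalue out of the spectrum of a large random matrix, while a weak one does not~\cite{EJ}. The threshold is known as the Baik--Ben Arous--P\'ech\'e transition~\cite{BBP}. For the Gaussian Unitary Ensemble (GUE) it was analyzed in \cite{Peche,DF}, starting from the Harish-Chandra--Itzykson--Zuber formula and taking limits of contour integrals. The finite-size kernel is also derived, as a Hermite series, from bordered matrices in \cite{BFF}. Extensions to other potentials~\cite{BW} and to all $\beta$~\cite{BV} rest on the asymptotics of orthogonal polynomials and on random Schr\"odinger operators, respectively. Recently Mateus, T\'ellez and van Wijland~\cite{MTW} treated the transition as an event in time. They obtain the kernel from free fermions and a confluent limit of determinants. They then extract the density from the Plancherel--Rotach formulas in two zones and from a degenerate saddle point in two variables.

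Here we prove their $\beta=2$ results by a shorter argument. We write every term of the density by means of one function, a Hermite polynomial times a shifted Gaussian. This function has unit mass and, although it changes sign, it obeys a local central limit theorem. The transition occurs where its variance vanishes, and there the third cumulant produces the Airy function. A single bound on its Fourier transform, valid on the whole real line, justifies both limits and controls the tails. No descent contour has to be constructed, and no asymptotic formula for Hermite polynomials is assumed.

The tools have antecedents. The average over eigenvectors that we use at finite size is standard~\cite{ForresterReview}, and its value is a case of the Hermite--Genocchi formula (see \cite{Faraut}); that part of our proof only puts known steps in a short order. Our Fourier formula is a form of the classical integral representation of the Hermite polynomials. Nica and Ortmann~\cite{NO} apply Laplace's method to this representation to give an elementary proof of the Plancherel--Rotach formulas, and theirs is the closest treatment we know of the Hermite asymptotics. Exponential tilting is the usual probabilistic substitute for a saddle point~\cite{Daniels}, and Airy limits of signed convolution powers are studied in \cite{RSC}. What we add is the reduction of the whole perturbed density to one such limit theorem.

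Section~\ref{sec:model} sets up the model. Section~\ref{sec:exact} derives the correlation functions at every size and time, Eqs.~\eqref{eq:kernel} and \eqref{eq:correlations}. Section~\ref{sec:asymptotics} gives the large-size density before the critical time, Eq.~\eqref{eq:gaussian}, at that time, Eqs.~\eqref{eq:airy-bulk} and \eqref{eq:airy-out}, and after it, Eq.~\eqref{eq:late}. Two algebraic identities are checked in the Appendix.

\section{Matrix Brownian motion}
\label{sec:model}
Let $N\geq2$, let $\mathbf{v}\in\mathbb{C}^N$ be a unit vector, and set
\begin{equation}
\mathbf{M}(t)=\lambda_0\mathbf{v}\mathbf{v}^\dagger+\mathbf{G}(t).
\end{equation}
Here $\mathbf{G}$ is a Hermitian Brownian motion whose density at time $t>0$ is proportional to $\exp[-N\tr\mathbf{G}^2/(2t)]$. The eigenvalues of $\mathbf{M}$ perform the $\beta=2$ Dyson Brownian motion~\cite{Dyson} started from $(\lambda_0,0,\ldots,0)$. We take $\lambda_0>0$, since the other sign follows from $\mathbf{M}\to-\mathbf{M}$. In all limits, $N\to\infty$ with $\lambda_0$ and $t$ fixed.

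We work with $\mathbf{X}=\sqrt{N/t}\,\mathbf{M}(t)$ and with the variables
\begin{equation}
x=\lambda\sqrt{\frac{N}{t}},\quad
\theta=\frac{\lambda_0}{\sqrt t},\quad
a=\theta\sqrt N,\quad \ell=N-1.
\end{equation}
The critical time $t^*=\lambda_0^2$ corresponds to $\theta=1$. If $\rho$ is the mean eigenvalue density of $\mathbf{X}$, of total mass $N$, that of $\mathbf{M}(t)$ is
\begin{equation}
\label{eq:units}
n(\lambda,t)=\sqrt{N/t}\;\rho(x).
\end{equation}
In the notation of \cite{MTW}, $x=\sqrt2\,\tilde\lambda$ and $a=\sqrt2\,\tilde\lambda_1^0$.

Let $g(x)=\ee^{-x^2/2}/\sqrt{2\pi}$. The monic Hermite polynomials are defined by $h_mg=(-1)^mg^{(m)}$, so that $h_{m+1}=xh_m-h_m'$. The functions $\phi_m=h_m\sqrt{g/m!}$ are orthonormal~\cite{Szego}. Taylor's series for $g$ reads
\begin{equation}
\label{eq:generating}
g(x-a)=\ee^{ax-a^2/2}g(x)=\sum_{m=0}^\infty\frac{a^m}{m!}h_m(x)g(x).
\end{equation}

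\section{Exact solution at finite $N$}
\label{sec:exact}
The density of $\mathbf{X}$ is proportional to $\ee^{-\tr\mathbf{X}^2/2}\,\ee^{a\mathbf{v}^\dagger\mathbf{X}\mathbf{v}}$. Under the GUE weight $\ee^{-\tr\mathbf{X}^2/2}$ alone, the eigenvalues have density proportional to $\Delta^2\prod_jg(x_j)$, with $\Delta=\prod_{j<k}(x_k-x_j)$, and the eigenvectors form an independent Haar distributed basis~\cite{Mehta}. In this basis $\mathbf{v}$ is distributed as a normalized complex Gaussian vector. The squared moduli $w_j$ of its components are thus independent exponential variables divided by their sum, so they are uniform on the simplex $S=\{w_j\geq0,\ \sum_jw_j=1\}$. Since $\mathbf{v}^\dagger\mathbf{X}\mathbf{v}=\sum_jw_jx_j$, the joint density of the unordered eigenvalues of $\mathbf{X}$ is
\begin{equation}
\label{eq:P}
P\propto\Delta^2J(a)\prod_jg(x_j),
\end{equation}
where
\begin{equation}
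J(a)=a^{N-1}\int_S\ee^{a\sum_jw_jx_j}\,\dd w_1\cdots\dd w_{N-1}.
\end{equation}
In the variables $u_j=aw_j$ the Laplace transform of $J$ factorizes. For $z>\max_jx_j$,
\begin{equation}
\begin{split}
\int_0^\infty\ee^{-za}J(a)\,\dd a&=\prod_j\int_0^\infty\ee^{-(z-x_j)u_j}\,\dd u_j\\
&=\prod_j\frac{1}{z-x_j}.
\end{split}
\end{equation}
For distinct $x_j$, partial fractions give
\begin{equation}
\label{eq:J}
\begin{split}
J(a)&=\sum_j\frac{\ee^{ax_j}}{\prod_{k\neq j}(x_j-x_k)}\\
&=\frac1\Delta\det\left(1,x_j,\ldots,x_j^{N-2},\ee^{ax_j}\right)_{1\leq j\leq N},
\end{split}
\end{equation}
the sum being the expansion of the determinant along its last column.

Equation~\eqref{eq:P} now contains two determinants, this one and the Vandermonde determinant $\Delta$. We multiply row $j$ of each by $\sqrt{g(x_j)}$ and replace the powers by Hermite polynomials. Up to constant factors the polynomial columns become the $\phi_k$, and by Eq.~\eqref{eq:generating} the exponential column becomes $\sum_{m\geq0}c_m\phi_m$, with
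\begin{equation}
c_m=a^{m-\ell}\sqrt{\ell!/m!}.
\end{equation}
This series converges pointwise and in $L^2$. Its terms with $m<\ell$ repeat the other columns and can be dropped. Setting $\psi_k=\phi_k$ for $k<\ell$ and $\psi_\ell=\sum_{m\geq\ell}c_m\phi_m$, we find
\begin{equation}
P\propto\det(\phi_k(x_j))\det(\psi_k(x_j))=\det(K(x_i,x_j)),
\end{equation}
where $0\leq k\leq\ell$ and $K(x,y)=\sum_{k=0}^\ell\phi_k(x)\psi_k(y)$. Because $c_\ell=1$, this kernel is
\begin{equation}
\label{eq:kernel}
\begin{split}
K(x,y)={}&\sum_{k=0}^{N-1}\phi_k(x)\phi_k(y)\\
&+\phi_{N-1}(x)\sum_{m=N}^\infty c_m\phi_m(y),
\end{split}
\end{equation}
and $\int\phi_j\psi_k=\delta_{jk}$ for $0\leq j,k\leq\ell$. It follows that $\int K(x,y)K(y,z)\,\dd y=K(x,z)$ and $\int K(x,x)\,\dd x=N$. For any kernel with these two properties, the integral over $x_p$ of the $p\times p$ determinant $\det(K(x_i,x_j))$ is $N-p+1$ times the determinant of size $p-1$~\cite{Mehta}. The normalization of $P$ is therefore $1/N!$, and the $p$-body densities are
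\begin{equation}
\label{eq:correlations}
\rho^{(p)}(x_1,\ldots,x_p)=\det(K(x_i,x_j))_{1\leq i,j\leq p}
\end{equation}
for all $1\leq p\leq N$ and $t>0$, with $\rho^{(N)}=N!\,P$. This is the exact solution stated in \cite{MTW}.

\section{Large $N$ behavior of the density}
\label{sec:asymptotics}
The two lines of Eq.~\eqref{eq:kernel} split $\rho(x)=K(x,x)$ into $\rb+\ro$, and Eq.~\eqref{eq:units} splits $n$ accordingly. The term $\rb=\sum_{k\leq\ell}\phi_k^2$ is the unperturbed GUE density. Following \cite{MTW}, we complete the series in $\ro$ with Eq.~\eqref{eq:generating}:
\begin{equation}
\label{eq:split}
\ro=F_a-R,\qquad R=\phi_\ell\sum_{m=0}^\ell c_m\phi_m,
\end{equation}
where, for any $b>0$,
\begin{equation}
\label{eq:F}
F_b(x)=b^{-\ell}h_\ell(x)g(x-b).
\end{equation}
Changing the parameter amounts to an exponential tilt,
\begin{equation}
\label{eq:tilt}
F_a(x)=(b/a)^\ell\,\ee^{(a-b)x+(b^2-a^2)/2}F_b(x).
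\end{equation}
The same function determines the other two terms. We show in Appendix~\ref{app} that, for every $b>0$,
\begin{align}
\rb&=\frac{D_b}{b}\left(F_b'^{\,2}-F_bF_b''\right),\label{eq:id-bulk}\\
R(x)&=D_a(x)F_a(x)\nonumber\\
&\quad\times\int_0^\infty W(u)\Big(F_a-\frac{F_a'}{a}\Big)(x+u)\,\dd u,\label{eq:id-R}
\end{align}
with the elementary factors
\begin{align}
D_b(x)&=\frac{\sqrt{2\pi}\,b^{2\ell+1}}{\ell!}\,\ee^{-b^2+(x-2b)^2/2},\label{eq:D}\\
W(u)&=(1+u/a)^\ell\,\ee^{-au}.\label{eq:W}
\end{align}

It is therefore enough to understand $F_b$. Integrating by parts $\ell$ times gives $\int h_\ell(x)g(x)\ee^{zx}\,\dd x=z^\ell\ee^{z^2/2}$ for complex $z$. With $z=b+i\xi$, this becomes
\begin{equation}
\label{eq:fourier}
\chi_b(\xi):=\int\ee^{i\xi x}F_b(x)\,\dd x
=\ee^{ib\xi-\xi^2/2}\Big(1+\frac{i\xi}{b}\Big)^\ell.
\end{equation}
Expanding the logarithm, we obtain
\begin{equation}
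\label{eq:cumulants}
\ln\chi_b(\xi)=i\mu_b\xi-\frac{\kappa_b\xi^2}{2}-\frac{i\ell\xi^3}{3b^3}
+O\Big(\frac{\ell\xi^4}{b^4}\Big),
\end{equation}
with an absolute implied constant. Thus $F_b$ is a signed density of unit mass, with mean and variance
\begin{equation}
\mu_b=b+\frac\ell b,\qquad\kappa_b=1-\frac{\ell}{b^2}.
\end{equation}
Moreover, $1+u\leq\ee^u$ gives, for all real $\xi$,
\begin{equation}
\label{eq:bound}
|\chi_b(\xi)|=\ee^{-\xi^2/2}\Big(1+\frac{\xi^2}{b^2}\Big)^{\ell/2}
\leq\ee^{-\kappa_b\xi^2/2}.
\end{equation}
This is the bound that lets us take limits under the inversion integral
\begin{equation}
\label{eq:inversion}
F_b^{(j)}(x)=\frac1{2\pi}\int(-i\xi)^j\ee^{-i\xi x}\chi_b(\xi)\,\dd\xi.
\end{equation}

Its first consequence is that the bulk is confined. Fix $\delta>0$, let $x\geq(2+\delta)\sqrt N$, and use Eq.~\eqref{eq:id-bulk} with $b=x/2$. Then $q=b^2/N\geq(1+\delta/2)^2$, so $\kappa_b$ is bounded away from zero. By Eqs.~\eqref{eq:bound} and \eqref{eq:inversion}, $F_b$, $F_b'$ and $F_b''$ are bounded in terms of $\delta$ alone. The prefactor $D_b(x)/b$ is $\sqrt{2\pi}$ times
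\begin{equation}
\frac{b^{2\ell}\ee^{-b^2}}{\ell!}\leq\frac{b^{2N}\ee^{-b^2}}{N!}\leq\ee^{-N(q-1-\ln q)}.
\end{equation}
In our range $(q-1-\ln q)/q$ is bounded away from zero. Since $Nq=x^2/4$ and $\rb$ is even, there are $C,c>0$, depending only on $\delta$, such that
\begin{equation}
\label{eq:tail}
\rb(x)\leq C\ee^{-cx^2}\quad\text{for }|x|\geq(2+\delta)\sqrt N.
\end{equation}

Finally, the ratio $c_m/c_{m-1}=\theta\sqrt{N/m}$ is at least $\theta$ for $m\leq\ell$ and at most $\theta$ for $m>\ell$. Hence
\begin{equation}
\label{eq:geometric}
0<c_m\leq\theta^{m-\ell}\quad\text{for all }m\geq0.
\end{equation}

\subsection{Before the critical time}
Let $b=\eta\sqrt N$ with $\eta>1$ fixed, and put $x_\eta=(\eta+\eta^{-1})\sqrt N$. Then $\mu_b-x_\eta\to0$, the variance $\kappa_b$ decreases to $1-\eta^{-2}$, and the last two terms of Eq.~\eqref{eq:cumulants} tend to zero. So $\ee^{-i\xi x_\eta}\chi_b(\xi)$ converges pointwise to $\ee^{-(1-\eta^{-2})\xi^2/2}$, and by Eq.~\eqref{eq:bound} it is dominated by this limit. Equation~\eqref{eq:inversion} yields
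\begin{equation}
\label{eq:llt}
F_b(x_\eta+y)\to\frac{\ee^{-y^2/[2(1-\eta^{-2})]}}{\sqrt{2\pi(1-\eta^{-2})}}
\end{equation}
uniformly in $y\in\mathbb{R}$.

For $t<t^*$ we have $\theta>1$, and Eq.~\eqref{eq:llt} applies to $F_a$ itself. Since $|\phi_\ell\phi_m|\leq\rb$ for $m\leq\ell$, Eq.~\eqref{eq:geometric} gives
\begin{equation}
\label{eq:Rsmall}
|R|\leq\frac{\theta}{\theta-1}\,\rb.
\end{equation}
By Eq.~\eqref{eq:tail}, $\rho-F_a$ is then exponentially small for $|x|\geq(2+\delta)\sqrt N$. We have proved that, for fixed $0<t<t^*$ and $\delta>0$, uniformly in $|\lambda|\geq(2+\delta)\sqrt t$,
\begin{equation}
\label{eq:gaussian}
n(\lambda,t)=\frac{\ee^{-(\lambda-\lambda^*)^2/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}}+o(\sqrt N),
\end{equation}
where
\begin{equation}
\lambda^*=\lambda_0+\frac{t}{\lambda_0},\qquad
\sigma^2=\frac{t(\lambda_0^2-t)}{N\lambda_0^2}.
\end{equation}
The peak has height of order $\sqrt N$, and it lies in the stated region when $\delta$ is small enough. Its center meets the edge $2\sqrt t$ at $t=t^*$.

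The form of $F_a$ away from the peak needs no further estimate. Any fixed $\lambda>2\sqrt t$ corresponds to $x=x_\eta$ for a unique $\eta>1$. Combining Eq.~\eqref{eq:tilt} with Eq.~\eqref{eq:llt} at $y=0$, we get
\begin{equation}
\label{eq:ld}
\begin{split}
F_a(x_\eta)&\sim\frac{\theta\,\ee^{-Nf}}{\sqrt{2\pi(\eta^2-1)}},\\
f&=\frac{(\eta+\eta^{-1}-\theta)^2-\eta^{-2}}{2}-\ln\frac\eta\theta.
\end{split}
\end{equation}
This is the expression for $n_{\text{out1}}$ in \cite{MTW}, written in the variable $\eta$.

We remark that the statement in \cite{MTW} that $R$ is negligible must be read, away from the peak, as an absolute bound like ours. For $x>2\sqrt N$ the $\phi_m$ with $m\leq\ell$ are positive~\cite{Szego}, so $R/F_a\geq\phi_\ell^2/F_a=D_aF_a/a$. By Eq.~\eqref{eq:ld}, the exponential growth rate of this lower bound tends to $\ln\theta+(\theta-1)(\theta-3)/2>0$ as $\eta\downarrow1$. Just outside the bulk, $R$ is therefore the larger of two exponentially small terms.

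\subsection{At the critical time}
Now let $t=t^*$ and $\eps=N^{-1/6}$, so that $a=\eps^{-3}$ and $\ell=\eps^{-6}-1$. We look at $x=2a+\eps s$, that is, at
\begin{equation}
\label{eq:window}
\lambda=2\lambda_0+\lambda_0N^{-2/3}s,
\end{equation}
and we set $A(s)=\eps F_a(2a+\eps s)$. We use the absolutely convergent representation
\begin{equation}
\label{eq:Ai}
\Ai(s)=\frac1{2\pi}\int_{-\infty}^\infty\ee^{(1+ik)^3/3-(1+ik)s}\,\dd k,
\end{equation}
together with $\Ai''(s)=s\Ai(s)$ and the improper integral $\int_{-\infty}^\infty\Ai=1$~\cite{NIST}.

The variance $\kappa_a=1/N$ is too small for Eq.~\eqref{eq:bound} to be useful on the scale $\eps$. We therefore tilt to $b=a(1+\eps^2)$, which is the value of the parameter at a slightly earlier time. For this choice,
\begin{equation}
\frac{\mu_b-2a}{\eps}\to1,\quad
\frac{\kappa_b}{\eps^2}\to2,\quad
\frac{\ell}{(b\eps)^3}\to1,
\end{equation}
and $\ell/(b\eps)^4\to0$. By Eq.~\eqref{eq:cumulants},
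\begin{equation}
\ee^{-2iak/\eps}\chi_b(k/\eps)\to\ee^{ik-k^2-ik^3/3}=\ee^{[(1+ik)^3-1]/3}.
\end{equation}
By Eq.~\eqref{eq:bound}, the left side has modulus at most $\ee^{-k^2/2}$ for large $N$. Dominated convergence in Eq.~\eqref{eq:inversion} shows that
\begin{equation}
\eps F_b(2a+\eps s)\to\ee^{s-1/3}\Ai(s)
\end{equation}
uniformly in $s\in\mathbb{R}$. The same holds for each derivative in $s$, and all the limits are bounded functions. The logarithm of the tilting factor in Eq.~\eqref{eq:tilt} is
\begin{equation}
\ell\ln(1+\eps^2)-\frac1{\eps^4}+\frac1{2\eps^2}-s=\frac13-s+O(\eps^2),
\end{equation}
with an error independent of $s$. Hence, for each $j\geq0$,
\begin{equation}
\label{eq:A}
\sup_{s\in\mathbb{R}}\ \ee^{s}\left|A^{(j)}(s)-\Ai^{(j)}(s)\right|\to0,
\end{equation}
and $|A^{(j)}(s)|\leq C_j\ee^{-s}$ for large $N$. The tilt has supplied both the limit and an integrable bound on the right tail.

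In the variable $s$, with $D=D_a(2a+\eps s)$, Eqs.~\eqref{eq:id-bulk} and \eqref{eq:id-R} read exactly
\begin{align}
\eps\rb&=D\left(A'^{\,2}-AA''\right),\\
\eps R&=DA(s)\int_0^\infty W(\eps r)(A-\eps^2A')(s+r)\,\dd r.
\end{align}
By Stirling's formula,
\begin{equation}
D=\frac{\sqrt{2\pi N}N^N\ee^{-N}}{N!}\,\ee^{\eps^2s^2/2}\to1.
\end{equation}
The weight $W(\eps r)=(1+\eps^4r)^\ell\ee^{-r/\eps^2}$ tends to $1$ at fixed $r$, and it lies between $0$ and $1$, again because $1+u\leq\ee^u$. Dominated convergence gives $\eps R\to\Ai(s)\int_s^\infty\Ai$. Since $\eps\ro=A-\eps R$, we conclude that in the window \eqref{eq:window}, uniformly for bounded $s$,
\begin{align}
\frac{\lambda_0}{N^{2/3}}\,n_{\text{bulk}}(\lambda,t^*)&\to\Ai'(s)^2-s\Ai(s)^2,\label{eq:airy-bulk}\\
\frac{\lambda_0}{N^{2/3}}\,n_{\text{out}}(\lambda,t^*)&\to\Ai(s)\int_{-\infty}^s\Ai(r)\,\dd r.\label{eq:airy-out}
\end{align}

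\subsection{After the critical time}
For $t>t^*$ we have $\theta<1$, and the series in Eq.~\eqref{eq:kernel} can be bounded directly. Cram\'er's inequality gives $|\phi_m(x)|\leq1$ for all $m$ and $x$~\cite{Indritz}. With Eq.~\eqref{eq:geometric} and $\phi_\ell^2\leq\rb$, we find for all $N$ and $x$ that
\begin{equation}
\label{eq:late}
|\ro(x)|\leq\frac{\theta}{1-\theta}\sqrt{\rb(x)}.
\end{equation}
Thus $\ro/\rb\to0$ wherever $\rb\to\infty$. This covers fixed $|\lambda|<2\sqrt t$, where the GUE density follows the semicircle law $n_{\text{bulk}}\sim N\sqrt{4t-\lambda^2}/(2\pi t)$~\cite{Mehta}. It also covers the edge $x=2\sqrt N+O(N^{-1/6})$, where $\rb$, which does not depend on $a$, is of order $N^{1/6}$ by Eq.~\eqref{eq:airy-bulk}. For $|\lambda|\geq(2+\delta)\sqrt t$ both terms are exponentially small by Eq.~\eqref{eq:tail}, so no separate peak survives.

\section{Conclusion}
At $\beta=2$, the fate of the outlier can be read from the Fourier transform \eqref{eq:fourier}. The first cumulant gives the trajectory $\lambda_0+t/\lambda_0$. The second gives the width of the peak and, as $N\to\infty$, changes sign at $t=\lambda_0^2$. The third gives the Airy function and the scale $N^{-2/3}$. The bound \eqref{eq:bound} and the two identities of the Appendix turn this reading into a proof for the full one-body density. The argument depends on the determinant \eqref{eq:J}, which is special to complex Hermitian matrices, and it does not address the conjectures of \cite{MTW} for $\beta\neq2$.

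\appendix

\section{Two identities}
\label{app}
We prove Eqs.~\eqref{eq:id-bulk} and \eqref{eq:id-R} for all real $x$ and all $a,b>0$. Completing the square shows that Eq.~\eqref{eq:D} is the same as
\begin{equation}
\label{eq:Dalt}
D_b(x)=\frac{b^{2\ell+1}}{\ell!}\frac{g(x)}{g(x-b)^2}.
\end{equation}

For the first identity, write $h=h_\ell$ and substitute $h_N=xh-h'$ in the Christoffel--Darboux formula on the diagonal~\cite{Szego}:
\begin{equation}
\begin{split}
\rb&=\frac{g}{\ell!}\left(h_N'h-h_Nh'\right)\\
&=\frac{g}{\ell!}\left(h^2+h'^{\,2}-hh''\right).
\end{split}
\end{equation}
Since $(\ln g)''=-1$, Eq.~\eqref{eq:F} gives
\begin{equation}
F_b'^{\,2}-F_bF_b''=\frac{g(x-b)^2}{b^{2\ell}}\left(h^2+h'^{\,2}-hh''\right).
\end{equation}
Comparing the two expressions proves Eq.~\eqref{eq:id-bulk}.

For the second, fix $x$ and consider the Taylor polynomial
\begin{equation}
T(u)=\sum_{m=0}^\ell\frac{(a+u)^m}{m!}(h_mg)(x+u).
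\end{equation}
By Eq.~\eqref{eq:split}, $R(x)=F_a(x)T(0)/g(x-a)$. Because $(h_mg)'=-h_{m+1}g$, the sum for $T'(u)$ telescopes. As $T(u)\to0$ at infinity,
\begin{equation}
\label{eq:taylor}
T(0)=\int_0^\infty\frac{(a+u)^\ell}{\ell!}(h_Ng)(x+u)\,\dd u.
\end{equation}
The relation $h_N=xh-h'$ also gives $(F_a-F_a'/a)(y)=a^{-N}h_N(y)g(y-a)$. Since $g(y)/g(y-a)=\ee^{-ay+a^2/2}$, it follows that
\begin{equation}
(h_Ng)(x+u)=\frac{a^N\ee^{-au}g(x)}{g(x-a)}\Big(F_a-\frac{F_a'}{a}\Big)(x+u).
\end{equation}
Inserting this in Eq.~\eqref{eq:taylor} and using Eq.~\eqref{eq:Dalt} proves Eq.~\eqref{eq:id-R}.

\end{document}
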